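\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\leak}{\mathsf{leak}}
\newcommand{\util}{\mathsf{util}}
\newcommand{\dft}{\mathsf{def}}
\newcommand{\mF}{m_{\mathrm F}}
\newcommand{\mP}{m_{\mathrm P}}
\newcommand{\mA}{m_{\mathrm A}}

\begin{document}
\title{The Memory Cost of Near-Perfect Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a curator process i.i.d. records $(X_i,Y_i)$ over finite alphabets, with the aim of disclosing the useful data $Y_i$ and concealing the private data $X_i$. At a leakage of $\epsilon$ nats per record, the utility is at most $H(Y|X)+\epsilon$. Mappings that act on one record at a time generally fall short of this bound, whereas mappings on long blocks approach it. We determine how much memory, measured by the logarithm of the number of states, is needed to come within $\delta$ of the bound. Assume that $V=\E[\Var(\ln p(Y|X)\,|\,Y)]$ is positive. When only the useful data are observed, the least memory is asymptotic to $\frac V2\cdot\frac{\ln\delta-\ln\epsilon}{\delta-\epsilon}$ as $\epsilon,\delta>0$ tend to zero in any manner. When the private data are observed too, it is asymptotic to $\pi\sqrt{2V/\delta}$, provided that $\epsilon=o(\sqrt\delta)$ and $\ln(1/\epsilon)=o(1/\sqrt\delta)$. The second formula extends to perfect privacy, $\epsilon=0$, if the curator may also consult past private data. The lower bounds hold for all one-pass mechanisms, and explicit mechanisms attain them.
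\end{abstract}

\section{Introduction}
Suppose that a device produces a long sequence of records, each consisting of \emph{useful} data $Y$ and correlated \emph{private} data $X$. A curator running on the device releases a variable $U$, which should say much about the former and almost nothing about the latter. She can do better by combining several records. However, whatever she has not yet released must be kept in protected storage, and she would like to keep very little.

For a single record, Rassouli and G\"und\"uz \cite{RG23} study the largest utility $I(Y;U)$ compatible with $I(X;U)\le\epsilon$. It is denoted by $G_\epsilon(X,Y)$ under \emph{full data observation}, where the curator sees $(X,Y)$, and by $g_\epsilon(X,Y)$ under \emph{public data observation}, where she sees $Y$ alone. These utility-privacy (U-P) trade-offs satisfy
\begin{equation}\label{line}
g_\epsilon(X,Y)\le G_\epsilon(X,Y)\le H(Y|X)+\epsilon .
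\end{equation}
The gaps can be large. For a uniform bit seen through a binary symmetric channel with crossover probability $0.11$, the three terms at $\epsilon=0$ are $0$, $0.22$ and about $0.50$ bits. On long blocks of i.i.d. records, with any fixed leakage rate in $(0,I(X;Y)]$, both gaps vanish. This paper asks what it costs to close them, and what access to $X$ is worth once both models reach the same limit.

Formally, let $(X_i,Y_i)$, $i\in[n]$, be i.i.d. according to a known pmf $p_{XY}$ on finite alphabets. An \emph{$S$-state mechanism} has states $M_i\in[S]$, with $M_0$ constant. At time $i$, it draws the release and the next state $(U_i,M_i)$ from an arbitrary, possibly time-dependent, conditional pmf given $(W_i,M_{i-1},U^{i-1})$. The releases have arbitrary finite alphabets. The observation is $W_i=Y_i$ in the public model (P), and $W_i=(X_i,Y_i)$ in the full model (F). We also use an \emph{archived} model (A), with $W_i=(X^i,Y_i)$, in which past private data can be consulted free of charge. Set
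\[
\leak\triangleq\tfrac1nI(X^n;U^n),\qquad \util\triangleq\tfrac1nI(Y^n;U^n).
\]
An \emph{$(\epsilon,\delta)$-mechanism} is one, of any length $n$, with
\[
\leak\le\epsilon,\qquad \util\ge H(Y|X)+\epsilon-\delta .
\]
By repetition, it serves arbitrarily long streams. Let $\mP(\epsilon,\delta)\ge\mF(\epsilon,\delta)\ge\mA(\epsilon,\delta)$ denote the least $\ln S$ for which such a mechanism exists in the three models. The answers depend on the source only through
\[
V\triangleq\E\big[\Var\big(\ln p(Y|X)\,\big|\,Y\big)\big].
\]
A source with $V=0$ is called \emph{singular}.

The one-record problem goes back to the privacy funnel \cite{MSFM}, and is studied further in \cite{RG21,RG23,ZOS}. The equality $G_0=H(Y|X)$ is characterized in \cite{CST}, and requires $V=0$. The strong functional representation lemma \cite{LE} bounds the gap by a logarithmic term, and the recent works \cite{FHAL,Li26} determine it up to an additive constant. For blocks of $k$ records and $V>0$, the optimal gap per record is $(1+o(1))\frac{\ln k}{2k}$ \cite{SW,FSW}. Buffering such a block takes memory of order $\delta^{-1}\ln(1/\delta)$, which is the best bound on $\mF$ that we can extract from the literature. Under public data observation, the classical tool is privacy amplification by hashing \cite{BBCM}. Lower bounds on memory are known for certain differentially private streaming tasks \cite{DSWZ,ELM}, but we know of none for the trade-off in (\ref{line}).

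For every source with $V>0$, we prove the following as $\delta\to0$.
\begin{itemize}
\item If $\epsilon=o(\sqrt\delta)$ and $\ln(1/\epsilon)=o(1/\sqrt\delta)$, then
\[
\mF(\epsilon,\delta)\sim\pi\sqrt{2V/\delta}.
\]
This range contains $\epsilon=\delta^c$ for every fixed $c>1/2$, and the memory is roughly the square root of that of buffering (Theorems \ref{thlow} and \ref{thfull}).
\item The lower bound holds for all $0\le\epsilon=o(\sqrt\delta)$, even in the archived model. In that model it is also attained throughout this range, which includes perfect privacy (Theorem \ref{thexact}). We do not determine $\mF(0,\delta)$.
\item If $\epsilon>0$ tends to zero at any speed relative to $\delta$, then
\[
\mP(\epsilon,\delta)\sim\frac V2\cdot\frac{\ln\delta-\ln\epsilon}{\delta-\epsilon},
\]
where the right side is $V/(2\delta)$ at $\epsilon=\delta$ (Theorem \ref{thpub}). In particular, at $\epsilon=\delta$, losing access to the private data squares the required memory, up to a universal constant.
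\end{itemize}

The proofs treat the memory as a reservoir of entropy that is hidden from an observer of $X^n$. Each record adds a random amount to it. Overflow wastes utility, and releasing from an empty reservoir leaks. A curator who sees $X$ can steer the level, but the steering itself costs utility.

Several ingredients have precedents. Entropy pools are used in random number generation \cite{BH}, and buffer overflow is a classical topic in source coding \cite{Jel}. The logarithmic mean in the formula for $\mP$ reflects the loss rates of Brownian motion between two barriers \cite{Har}. Our leakage estimate combines a soft-covering calculation (see \cite{Cuff}) with the splitting of two trellis paths into merged and unmerged stretches \cite{Vit}. The constant $\pi$ comes from the known minimizer of Fisher information on an interval \cite{Bic}, and the entropy telescoping in Theorem \ref{thlow} is in the spirit of sequential rate-distortion theory \cite{TSM}. A correction of order $1/\ln^2N$ is also familiar from fronts of $N$ particles \cite{BD}. All the lemmas needed here are proved in the appendices.

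\textbf{Notations.} Logarithms are natural. We write $[i:j]\triangleq\{i,\dots,j\}$, $[n]\triangleq[1:n]$, $U_i^j\triangleq(U_i,\dots,U_j)$, $U^j\triangleq U_1^j$, and $x^+\triangleq\max\{x,0\}$. Differential entropy is denoted by $h$, and $f\sim g$ between functions means $f/g\to1$. The marginals of $p_{XY}$ are taken to be positive. On its support, define
\[
\sigma(x,y)\triangleq-\ln p(y|x),\qquad \bar\sigma(y)\triangleq\E[\sigma(X,Y)|Y=y],\qquad \xi_i\triangleq\sigma(X_i,Y_i)-\bar\sigma(Y_i).
\]
Thus $V=\E\xi_i^2$. Let $b\triangleq\max\sigma(x,y)$ and $p_0\triangleq\min p(x|y)$, both over the support. Implied constants may depend on $p_{XY}$.

\section{Preliminaries}
Define the \emph{deficit} of a mechanism as
\[
\dft\triangleq H(Y|X)+\leak-\util=\tfrac1n\big[I(X^n;U^n|Y^n)+H(Y^n|X^n,U^n)\big]\ge0 .
\]
Every $(\epsilon,\delta)$-mechanism has $\dft\le\delta$.

\begin{remark}\label{pad}(\textbf{Unused leakage})
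Let $0\le\epsilon<I(X;Y)$. A mechanism with $\leak\le\epsilon$ and $\dft<\delta$ yields an $(\epsilon,\delta)$-mechanism with the same number of states. Indeed, the release $U_i=Y_i$ has leakage $I(X;Y)$ and no deficit. Time-sharing with it brings the leakage into $[\epsilon-(\delta-\dft),\epsilon]$ without increasing the deficit.
\end{remark}

\begin{remark}(\textbf{No memory})
If $S=1$, then $I(Y^n;U^n)=\sum_iI(Y_i;U_i|U^{i-1})$, and likewise for $X^n$. As $U^{i-1}$ is independent of $(X_i,Y_i)$, it acts only as a time-sharing variable. Hence the optimal U-P trade-offs in the full and public models with $S=1$ are exactly $G_\epsilon(X,Y)$ and $g_\epsilon(X,Y)$.
\end{remark}

The next functional is known as the upward truncated variation \cite{Loc}.

\begin{definition}
For $w\in\mathbb R^n$ and $L\ge0$, the overflow of $w$ is
\[
\Phi_L(w)\triangleq\max\sum_{\mathcal I}\big(w(\mathcal I)-L\big),\qquad w(\mathcal I)\triangleq\sum_{i\in\mathcal I}w_i,
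\]
where the maximum is over all families, possibly empty, of disjoint intervals $\mathcal I\subset[n]$.
\end{definition}

It is convex, non-decreasing in each $w_i$, and $1$-Lipschitz in the $\ell_1$ norm. It does not increase when consecutive entries are replaced by their sum.

\begin{lemma}\label{lemq}
Let $\theta\ne0$ and $L>0$, and let $w_1,\dots,w_n$ be finite-valued random variables.
\begin{enumerate}
\item[a)] If $\E[e^{\theta w_i}|w^{i-1}]\le1$ for all $i$, then $\displaystyle\E\Phi_L(w)\le\frac{\sum_i\E w_i}{1-e^{\theta L}}$.
\item[b)] If the $w_i$ are i.i.d., $|w_i|\le c$ and $\E e^{\theta w_1}\ge1$, then $\displaystyle\E\Phi_L(w)\ge\frac{n\,\E w_1}{1-e^{\theta(L+2c)}}-L$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{appq}.\end{proof}

Both lower bounds rest on the fact that every mechanism obeys a reservoir equation. Repeat a given mechanism of length $n$ indefinitely and independently, resetting its state at the end of each run. With all pmfs evaluated at the realized values, let
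\begin{align*}
C_i&\triangleq\ln\frac{p(U^i|Y^i)}{p(U^i)},&
\Lambda_i&\triangleq\ln\frac{p(U^i|X^i)}{p(U^i)},&
A_i&\triangleq\ln\frac{p(U^i|X^i,Y^i)}{p(U^i|Y^i)},\\
B_i&\triangleq-\ln p(Y^i|X^i,U^i,M_i),&
Z_i&\triangleq\ln\frac{p(M_i|X^i,Y^i,U^i)}{p(M_i|X^i,U^i)}.
\end{align*}
These represent the accumulated utility, leakage, steering cost and discarded entropy, and the current level, respectively. In the public model, $A_i=0$.

\begin{lemma}\label{lembal}
In each of the three models,
\begin{equation}\label{balance}
Z_i=\sum_{l\le i}\sigma(X_l,Y_l)-C_i+\Lambda_i-A_i-B_i ,
\end{equation}
and the following hold for $0\le i<j$.
\begin{enumerate}
\item[a)] $\E e^{-Z_i}\le1$ and $\E e^{Z_i}\le S$.
\item[b)] $\E e^{-\Delta}\le1$ for each $\Delta\in\{A_j-A_i,\ B_j-B_i,\ \Lambda_j-\Lambda_i\}$. For the last one, this also holds conditionally on $(X^i,U^i)$. Moreover, $\E[A_j-A_i]=I(X^j;U_{i+1}^j|Y^j,U^i)$.
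\item[c)] Averaged over $t\in[0:n-1]$, the expected increments of $C$, $\Lambda$ and $A+B$ from time $t+i$ to time $t+j$ equal $j-i$ times $\util$, $\leak$ and $\dft$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{appbal}.\end{proof}

By Jensen's inequality and $x^+\le e^x$, the condition $\E e^{-\Delta}\le1$ implies
\begin{equation}\label{tail}
\E\Delta\ge0,\qquad \E(-\Delta-s)^+\le e^{-s}\quad(s\ge0),\qquad \E|\Delta|\le\E\Delta+2 .
\end{equation}

Both upper bounds use Algorithm \ref{alg1}. Its input is a sequence of \emph{labels} $\Omega_i$ in a finite set $\mathcal O$, where $\Omega_i$ contains $Y_i$ as a component. The labels are produced causally from the data, without looking at the register or the releases. A function $q:\mathcal O\to(0,1]$ specifies that label $\omega$ draws $-\ln q(\omega)$ nats from the reservoir.

\begin{algorithm}
\caption{Release through a register with $N$ values.}\label{alg1}
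\begin{algorithmic}[1]
\State Privately draw $R_0$ uniformly from $[N]$.
\For{$i=1,\dots,n$}
\State Form $\mathcal A_i\subset[N]\times\mathcal O$: include $(R_{i-1},\Omega_i)$, and each other $(r,\omega)$ independently with probability $q(\omega)$.
\State Draw a uniformly random function $f_i:[N]\times\mathcal O\to[N]$.
\State Release $U_i=(\mathcal A_i,f_i)$ and keep $R_i=f_i(R_{i-1},\Omega_i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $Q=\prod_iQ_i$ be the law that $U^n$ would have if no pair were forced into $\mathcal A_i$. Put $D_X\triangleq\sum_{x^n}p(x^n)D(p_{U^n|X^n=x^n}\|Q)$.

\begin{lemma}\label{lemreg}
Algorithm \ref{alg1} satisfies $n\cdot\leak\le D_X$ and
\begin{equation}\label{regdef}
n\cdot\dft\le nH(Y|X)+\sum_i\E\ln q(\Omega_i)+H(\Omega^n|Y^n)+\ln N+D_X .
\end{equation}
Suppose further that, for a constant $L_0$, a function $w$, and all $0\le i<j\le n$,
\begin{equation}\label{segment}
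p(\omega_{i+1}^j|\omega^i,x^n)\le e^{L_0}\prod_{l=i+1}^jq(\omega_l)e^{w(x_l,\omega_l)}
\end{equation}
whenever $p(\omega^i,x^n)>0$. Then, with $w_l\triangleq w(X_l,\Omega_l)$ and any $L\ge0$,
\begin{equation}\label{regleak}
D_X\le\E\Phi_L(w_1,\dots,w_n)+n^2e^{L+L_0}/N .
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{appreg}.\end{proof}

\section{Full data observation model}
We begin with the lower bound. By (\ref{balance}), the accumulated utility must track a random walk to within the size of the memory. The information that such tracking requires is controlled by the following lemma.

\begin{lemma}\label{lemfish}
For each $\eta>0$ there is a constant $c_\eta$ such that, for every $\tau>0$ and all independent real random variables $\Upsilon$ and $\Gamma\sim\mathcal N(0,\tau)$,
\[
I(\Gamma;\Upsilon+\Gamma)\ge\tau\left(\frac{2\pi^2}{(1+8\eta)^2}-c_\eta\Pr\{|\Upsilon+\Gamma|>\tfrac12+3\eta\}\right).
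\]
\end{lemma}
\begin{proof}See Appendix \ref{appfish}.\end{proof}

\begin{theorem}\label{thlow}
Let $V>0$, $\delta\to0$ and $0\le\epsilon=o(\sqrt\delta)$. Then
\[
\mF(\epsilon,\delta)\ge\mA(\epsilon,\delta)\ge(1-o(1))\,\pi\sqrt{2V/\delta}.
\]
\end{theorem}

\begin{proof}
Fix $c>0$. Suppose that, along a sequence $\delta\to0$, there are $(\epsilon,\delta)$-mechanisms in the archived model with $\ln S\le m\triangleq c\sqrt{V/\delta}$. We show that $c^2\ge2\pi^2$. Fix $\eta\in(0,1)$, $\tau>0$ and an integer $K\ge2$, and let $k\triangleq\lceil\tau m^2/V\rceil$.

\emph{Step 1: Choice of a window.} Since $\epsilon m\to0$, there is $\lambda=\lambda(\delta)\to\infty$ with $\lambda\epsilon m\to0$. Write $t_j=t_0+jk$, and let $\Delta$ denote an increment from $t_0$ to $t_K$. By Lemma \ref{lembal}c), some $t_0$ satisfies
\begin{equation}\label{window}
\E\Delta A+\E\Delta B+\frac\lambda m\E\Delta\Lambda\le Kk\Big(\delta+\frac{\lambda\epsilon}m\Big)=K\tau c^2+o(1).
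\end{equation}
By Lemma \ref{lembal}b) and (\ref{tail}), all increments of $A,B,\Lambda$ have non-negative means. Therefore, again by (\ref{tail}), their increments from $t_0$ to any $t_j$, $j\le K$, have mean absolute value $o(m)$.

\emph{Step 2: Gaussian inflow.} Let $\Xi_j$ be the sum of $\xi_i$ over the block $[t_{j-1}+1:t_j]$. Given the $Y_i$ of this block, the summands are independent, centered and bounded. Their total conditional variance, divided by $m^2$, tends to $\tau$ in probability. By the Berry--Esseen theorem, the conditional distribution function of $\Xi_j/m$ converges uniformly, in probability, to that of $\mathcal N(0,\tau)$.

Apply to $\Xi_j/m$ its conditional distribution function, randomized at the atoms with fresh randomness, and then the quantile function of $\mathcal N(0,\tau)$. The result is a variable $\Gamma_j\sim\mathcal N(0,\tau)$ that is independent of the $Y_i$ of the block, and $\Gamma_j-\Xi_j/m\to0$ in probability. Put $\Sigma_j\triangleq\Gamma_1+\dots+\Gamma_j$.

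\emph{Step 3: Tracking.} Let $\Theta$ be a point of $\eta\mathbb Z\cap[0,1]$ nearest to $Z_{t_0}/m$, and define
\[
\mathcal G_j\triangleq(Y^{t_K},U^{t_j},\Theta),\qquad
\hat\Sigma_j\triangleq\frac1m\Big(C_{t_j}-C_{t_0}-\sum_{i=t_0+1}^{t_j}\bar\sigma(Y_i)\Big)-\Theta+\frac12 .
\]
Then $\hat\Sigma_j$ is a function of $\mathcal G_j$. Also, $\Gamma_{j+1}$ is independent of $(\Sigma_j,\mathcal G_j)$, because the mechanism is causal and the records are independent. By (\ref{balance}) and Steps 1 and 2, up to a term that vanishes in probability,
\[
\Sigma_j-\hat\Sigma_j=\Big(\frac{Z_{t_j}}m-\frac12\Big)+\Big(\Theta-\frac{Z_{t_0}}m\Big).
\]
By Lemma \ref{lembal}a), the distance from each $Z_{t_j}/m$ to $[0,1]$ vanishes in probability. Hence
\begin{equation}\label{track}
\Pr\{|\Sigma_j-\hat\Sigma_j|>\tfrac12+2\eta\}\to0,\qquad j\in[K].
\end{equation}

\emph{Step 4: The cost of tracking.} The variables $\Sigma_j$ are generated from $(X^{t_K},Y^{t_K})$ with fresh randomness. By data processing, the chain rule and Lemma \ref{lembal}b),
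\begin{align}
\sum_{j=0}^{K-1}\big[h(\Sigma_{j+1}|\mathcal G_j)-h(\Sigma_{j+1}|\mathcal G_{j+1})\big]
&\le I(X^{t_K};U_{t_0+1}^{t_K}|\mathcal G_0)\nonumber\\
&\le\E\Delta A+H(\Theta).\label{info}
\end{align}
All these differential entropies are finite, since $\Sigma_j$ is Gaussian and $\mathcal G_j$ is finite-valued. The left side of (\ref{info}) equals
\[
h(\Sigma_1|\mathcal G_0)-h(\Sigma_K|\mathcal G_K)+\sum_{j=1}^{K-1}\big[h(\Sigma_{j+1}|\mathcal G_j)-h(\Sigma_j|\mathcal G_j)\big].
\]
The first difference is at least $h(\Sigma_1)-h(\Sigma_K)=-\frac12\ln K$. By the independence in Step 3, the $j$-th summand is
\[
I(\Gamma_{j+1};\Sigma_{j+1},\mathcal G_j)\ge I(\Gamma_{j+1};\Sigma_j-\hat\Sigma_j+\Gamma_{j+1}).
\]
We apply Lemma \ref{lemfish} with $\Upsilon=\Sigma_j-\hat\Sigma_j$, use (\ref{window}) and (\ref{track}), and let $\delta\to0$. This gives
\[
K\tau c^2+\ln\Big(1+\frac1\eta\Big)\ge(K-1)\tau\left(\frac{2\pi^2}{(1+8\eta)^2}-c_\eta\Pr\{|\Gamma_1|>\eta\}\right)-\frac12\ln K .
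\]
Divide by $K\tau$. Letting $K\to\infty$, then $\tau\to0$, and then $\eta\to0$ yields $c^2\ge2\pi^2$.
\end{proof}

We now construct a mechanism that meets this bound. Withdrawing exactly the inflow $\sigma(X_i,Y_i)$ would keep the level constant, but it would make $I(X^n;U^n|Y^n)$ large. Instead, the curator withdraws an amount $T_i$ that has the law of the inflow given $Y_i$, and depends on the true inflow just enough to confine the level to an interval.

Let $L$ be a large integer, $n\triangleq L^4$, $\beta\triangleq\lceil\sqrt L\rceil$ and $\mathbb G\triangleq\frac1n\mathbb Z$. Let $\hat\sigma(x,y)$ be $\sigma(x,y)$ rounded down to $\mathbb G$, and let $\mu_y$ be the pmf of $\hat\sigma(X,y)$ given $Y=y$. Define the pmf
\[
\rho(z)\triangleq\frac2{nL}\sin^2\frac{\pi z}L,\qquad z\in\mathbb G\cap[0,L],
\]
which is zero elsewhere. Algorithm \ref{alg2} produces the labels with two counters. The counter $\tilde Z$ does the steering. The counter $\tilde A$ records the entropy consumed by steering, which is occasionally replaced by private randomness $J_i$.

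\begin{algorithm}
\caption{Labels for full data observation.}\label{alg2}
\begin{algorithmic}[1]
\State Privately draw $\tilde Z_0\sim\rho$, and set $\tilde A_0=0$.
\For{$i=1,\dots,n$}
\State $s_i=\tilde Z_{i-1}+\hat\sigma(X_i,Y_i)$
\State Draw $T_i=t$ with probability $\mu_{Y_i}(t)\rho(s_i-t)/(\rho*\mu_{Y_i})(s_i)$, and set $\tilde Z_i=s_i-T_i$.
\State Let $a_i$ be $\ln\big[\rho(\tilde Z_i)/(\rho*\mu_{Y_i})(s_i)\big]$ rounded up to $\mathbb G$, and set $d_i=(\tilde A_{i-1}+a_i)^+$.
\If{$d_i\ge2\beta$}
\State (Refill.) Draw $J_i$ uniformly from $[\lceil e^\beta\rceil]$, and set $\tilde A_i=d_i-\beta$.
\Else
\State Set $J_i=0$ and $\tilde A_i=d_i$.
\EndIf
\State Pass $\Omega_i=(Y_i,T_i,J_i)$ to Algorithm \ref{alg1}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemsin}
Let $T\sim\mu_Y$ given $Y$, and let $\tilde Z\sim\rho$ be independent of $(Y,T)$. As $L\to\infty$,
\[
\alpha_L\triangleq I(T;\tilde Z+T|Y)=\frac{2\pi^2V+o(1)}{L^2}.
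\]
\end{lemma}
\begin{proof}See Appendix \ref{appsin}.\end{proof}

\begin{theorem}\label{thfull}
Let $V>0$ and $\delta\to0$. If $0<\epsilon=o(\sqrt\delta)$ and $\ln(1/\epsilon)=o(1/\sqrt\delta)$, then
\[
\mF(\epsilon,\delta)\sim\pi\sqrt{2V/\delta}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thlow}, only the upper bound remains. Fix $r>1$ and let $L\triangleq\lceil r\pi\sqrt{2V/\delta}\rceil$. Run Algorithms \ref{alg1} and \ref{alg2} on the labels $(y,t,j)$ with $\mu_y(t)>0$, taking
\[
q(y,t,j)\triangleq\mu_y(t)e^{-t}\in(0,1],\qquad N\triangleq\lceil n^2e^{L+2\beta}/\epsilon\rceil .
\]

\emph{Memory.} We always have $\rho(\tilde Z_i)>0$, so step 4 is well defined. Moreover, $a_i\le1+\ln(1/p_0)\le\beta$ for large $L$, so that $\tilde A_i\in\mathbb G\cap[0,2\beta)$. The state $(R_i,\tilde Z_i,\tilde A_i)$ therefore needs
\begin{equation}\label{size}
\ln S=L+\ln(1/\epsilon)+O(\sqrt L)=(1+o(1))L .
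\end{equation}

\emph{Leakage.} Fix $x^n$, the labels up to time $i$, and the counters at time $i$. The labels $\omega_{i+1}^j$ then determine the counters up to time $j$. If these labels have positive probability and contain $\nu'$ refills, that probability divided by $\prod_lq(\omega_l)$ is at most
\[
\exp\Big(\sum_{l=i+1}^j\big(t_l-\hat\sigma(x_l,y_l)+a_l\big)-\beta\nu'\Big)\le\exp\big(\tilde Z_i-\tilde Z_j+\tilde A_j-\tilde A_i\big)\le e^{L+2\beta}.
\]
Averaging over the counters at time $i$ gives (\ref{segment}) with $w=0$ and $L_0=L+2\beta$. Since $\Phi_0(0,\dots,0)=0$, Lemma \ref{lemreg} yields
\begin{equation}\label{fullleak}
n\cdot\leak\le D_X\le\epsilon .
\end{equation}

\emph{Deficit.} Suppose that $\tilde Z_{i-1}\sim\rho$. This counter is independent of $(X_i,Y_i)$, and step 4 resamples the two summands of $s_i$ from their conditional law given $(s_i,Y_i)$. Hence $(Y_i,T_i,\tilde Z_i)$ has the law of $(Y,T,\tilde Z)$ in Lemma \ref{lemsin}. By induction, this holds for all $i$. It follows that
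\[
\E T_i\ge H(Y|X)-\tfrac1n,\qquad \E a_i\le\alpha_L+\tfrac1n,\qquad -\E\ln q(\Omega_i)=\E T_i+H(T_i|Y_i).
\]
Substituting these and $H(\Omega^n|Y^n)\le\sum_iH(T_i|Y_i)+H(J^n)$ in (\ref{regdef}), we get
\begin{equation}\label{fulldef}
n\cdot\dft\le H(J^n)+\ln N+2 .
\end{equation}

Let $\nu$ be the total number of refills, and $\varphi(d)\triangleq d+e^{-d}-1\ge0$. By step 4, the mean of $e^{-a_i}$ given the past is at most one. As $\varphi(d^+)\le\varphi(d)$, this gives $\E\varphi(d_i)\le\E\varphi(\tilde A_{i-1})+\E a_i$. Each refill lowers $\varphi$ by at least $\beta-1$. Summing over $i$ gives $(\beta-1)\E\nu\le n\alpha_L+1$. The sequence $J^n$ is described by the number, the times and the values of the refills, whence
\[
H(J^n)\le\ln(n+1)+(\ln n+\beta+1)\E\nu\le(1+o(1))\,n\alpha_L .
\]
Since $\ln N=O(L)$, (\ref{fulldef}) and Lemma \ref{lemsin} show that
\[
\dft\le(1+o(1))\frac{2\pi^2V}{L^2}\le(1+o(1))\frac\delta{r^2},
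\]
which is eventually smaller than $\delta$. Remark \ref{pad} and (\ref{size}) complete the proof, as $r>1$ was arbitrary.
\end{proof}

\begin{remark}(\textbf{Privacy for every prior})
The proof of (\ref{regleak}) treats each $x^n$ separately, so the mechanism above has $D(p_{U^n|X^n=x^n}\|Q)\le\epsilon$ for every $x^n$. Its total leakage per run is thus at most $\epsilon$ under any law of $X^n$, as long as $Y^n$ is generated by the memoryless channel $p_{Y|X}$. This is a partial counterpart of the $p_X$-invariance observed in \cite{RG23}. The utility guarantee does use $p_X$.
\end{remark}

\begin{theorem}\label{thexact}
Let $V>0$, $\delta\to0$ and $0\le\epsilon=o(\sqrt\delta)$. Then $\mA(\epsilon,\delta)\sim\pi\sqrt{2V/\delta}$.
\end{theorem}

\begin{proof}
Take the mechanism in the proof of Theorem \ref{thfull}, with $n^{-3}$ in place of $\epsilon$, so that $D_X\le n^{-3}$ by (\ref{fullleak}). Let $P_i$ be the conditional pmf of its release $U_i$ given $(X^i,U^{i-1})$. This pmf is available to the curator in the archived model.

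Add one failure state. At time $i$, accept the proposed $U_i$ with probability $\min\{1,Q_i(U_i)/P_i(U_i)\}$. Upon rejection, release a sample from the pmf proportional to $(Q_i-P_i)^+$, and enter the failure state. In that state, release independent samples from the $Q_i$ until the run ends. Denote the new releases by $\tilde U_i$.

The acceptance probabilities depend only on the private data and the releases. Hence, given $(X^n,\tilde U^{i-1})$ and no earlier failure, the state has the same conditional law as in the original mechanism. The proposal then has law $P_i$, and $\tilde U_i$ has law $Q_i$. It also has law $Q_i$ after a failure. Therefore $\tilde U^n$ is independent of $X^n$.

Couple the two mechanisms by letting the original one continue after a failure. By Pinsker's inequality and the chain rule, the failure probability is at most
\[
\sum_i\E\,d_{\mathrm{TV}}(P_i,Q_i)\le\sqrt{nD_X/2}\le1/n .
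\]
Conditioning on the failure indicator gives $H(Y^n|\tilde U^n)\le H(Y^n|U^n)+\ln|\mathcal Y|+\ln2$. The deficit thus grows by at most $O(1/n)=o(\delta)$. The claim follows from Remark \ref{pad} and Theorem \ref{thlow}.
\end{proof}

\section{Public data observation}
In this section, the curator does not see the fluctuations $\xi_i$ of the inflow. It turns out that the best she can do is to give the level a constant drift.

\begin{theorem}\label{thpub}
Let $V>0$. As $(\epsilon,\delta)\to(0,0)$ with $\epsilon,\delta>0$,
\[
\mP(\epsilon,\delta)\sim m_*\triangleq\frac V2\cdot\frac{\ln\delta-\ln\epsilon}{\delta-\epsilon},
\]
where $m_*\triangleq V/(2\delta)$ if $\epsilon=\delta$.
\end{theorem}

\begin{proof}
Since $\mP$ is non-increasing in $\delta$, the case $\delta=\epsilon$ follows from the cases $\delta=\epsilon\pm\epsilon^2$. Assume henceforth that $\delta\ne\epsilon$, and let
\[
\gamma\triangleq\delta-\epsilon,\qquad\kappa\triangleq\min\{\epsilon,\delta\},\qquad\theta_*\triangleq2\gamma/V,\qquad F(r)\triangleq\frac\gamma{e^{r\theta_*m_*}-1}\quad(r>0).
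\]
We have $m_*\ge V/(2\max\{\epsilon,\delta\})$ and $\ln(\delta/\epsilon)=\theta_*m_*=o(m_*)$. Hence
\begin{equation}\label{kappa}
m_*\to\infty,\qquad\ln(1/\kappa)=o(m_*).
\end{equation}
For either sign of $\gamma$, one has $F(r)-\epsilon+\kappa=|\gamma|/(e^{r|\theta_*|m_*}-1)$. This equals $\kappa$ at $r=1$, and its product with $r$ is decreasing. Therefore
\begin{equation}\label{sens}
F(r)\le\epsilon-\kappa\Big(1-\frac1r\Big)\quad(r\ge1),\qquad F(r)\ge\epsilon+\kappa\Big(\frac1r-1\Big)\quad(r\le1).
\end{equation}

\emph{Upper bound.} Fix $r>1$ and a letter $y_0$ with $\bar\sigma(y_0)>0$. Run Algorithm \ref{alg1} with $\Omega_i=Y_i$ and $q(y)=e^{-t(y)}$, where
\[
t(y)\triangleq\bar\sigma(y)-\gamma\,\mathds 1_{\{y=y_0\}}/p(y_0).
\]
This is non-negative for small $|\gamma|$. Condition (\ref{segment}) holds with $L_0=0$ and $w(x,y)=t(y)-\sigma(x,y)$ on the support. The $w_i$ are i.i.d. and bounded, with mean $-\gamma$ and variance $V+o(1)$. For $\theta=\theta_*/r$, we have $\theta\gamma>0$ and eventually
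\[
\ln\E e^{\theta w_1}=\theta\gamma\Big(-1+\frac{1+o(1)}r\Big)\le0 .
\]
Take $L=r^2m_*$, $n=\lceil m_*^2/\kappa\rceil$ and $N=\lceil n^2e^L\rceil$. By (\ref{kappa}), $\ln N=(r^2+o(1))m_*$, so that $(1+\ln N)/n=o(\kappa)$. Lemmas \ref{lemq}a) and \ref{lemreg} give $D_X\le nF(r)+1$, and hence
\[
\leak\le F(r)+o(\kappa),\qquad\dft\le\gamma+F(r)+o(\kappa).
\]
By (\ref{sens}), these are eventually below $\epsilon$ and $\delta$, respectively. Remark \ref{pad} yields $\mP\le(r^2+o(1))m_*$ for every $r>1$.

\emph{Lower bound.} Fix $r\in(0,1)$, and suppose that along some sequence there are $(\epsilon,\delta)$-mechanisms with $\ln S\le m\triangleq rm_*$. Choose $\eta\in(0,\frac12)$ so small that
\begin{equation}\label{rprime}
r\,\frac{1+4\eta+2\eta(b+1)}{1-2\eta}<1 .
\end{equation}
Let $s\triangleq\eta m$, $L\triangleq m+4s$, $k\triangleq\lceil\eta m\rceil$, $K\triangleq\lceil m/\kappa\rceil$ and $\ell\triangleq Kk$. By (\ref{kappa}),
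\begin{equation}\label{small}
\ell e^{-s}=o(\kappa),\qquad L/\ell=o(\kappa).
\end{equation}
Consider the window $[t+1:t+\ell]$, where $t$ is uniform on $[0:n-1]$ and independent of everything else. Expectations below include $t$. On this window, let
\[
v_i\triangleq C_i-C_{i-1}-\sigma(X_i,Y_i),\qquad\lambda_i\triangleq\Lambda_i-\Lambda_{i-1}.
\]
We bound $\E\Phi_L(v)$ from both sides.

For an interval $\mathcal I=[i+1:j]$, equation (\ref{balance}) with $A=0$ gives
\[
v(\mathcal I)-L\le\lambda(\mathcal I)-s+(Z_i-m-s)^++(-Z_j-s)^++(B_i-B_j-s)^+ .
\]
Each of the last three terms has mean at most $e^{-s}$, by Lemma \ref{lembal} and (\ref{tail}). Their total over any family is bounded by their total over all intervals of the window. For each $t$, Lemma \ref{lemq}a) applies to $\lambda$ with $\theta=-1$. Using Lemma \ref{lembal}c) and (\ref{small}), we obtain
\begin{equation}\label{upper}
\E\Phi_L(v)\le\E\Phi_s(\lambda)+3\ell^2e^{-s}\le\frac{\ell\epsilon}{1-e^{-s}}+3\ell^2e^{-s}=\ell\big(\epsilon+o(\kappa)\big).
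\end{equation}

Next, divide the window into $K$ blocks of length $k$. The sum of $v_i$ over block $j$ is $\chi_j-\Xi_j$, where $\Xi_j$ is the sum of the $\xi_i$, and $\chi_j$ is a function of $\mathcal G\triangleq(t,Y^{t+\ell},U^{t+\ell})$. By Lemma \ref{lembal}c),
\[
\E\chi_j=k\big(\util-H(Y|X)\big)\ge-k\gamma .
\]
The curator sees only the useful data. Thus, given $\mathcal G$, the $\xi_i$ are independent and centered, and the law of $\xi_i$ depends only on $Y_i$.

To remove this last dependence, let $k_y\triangleq\lfloor(1-\eta)kp(y)\rfloor$. Let $\zeta_j$ be the sum, over all $y$, of the $\xi_i$ at the first $k_y$ occurrences of $y$ in block $j$. If there are too few occurrences, supply the missing terms by fresh samples from the law of $\xi_1$ given $Y_1=y$. By Hoeffding's inequality and (\ref{kappa}), a given block needs such samples with probability $o(\kappa)$. The variables $\zeta_j$ are i.i.d. and independent of $\mathcal G$. Moreover, $\E[\Xi_j|\mathcal G,\zeta^K]=\zeta_j$ if block $j$ needs no fresh samples, and the two sides always differ by at most $2bk$.

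Set $w_j\triangleq-k\gamma-\zeta_j$. We merge each block, apply Jensen's inequality given $(\mathcal G,\zeta^K)$, and apply it again given $\zeta^K$. By the properties of $\Phi_L$,
\begin{equation}\label{jensen}
\E\Phi_L(v)\ge\E\Phi_L(\chi-\Xi)\ge\E\Phi_L(\chi-\zeta)-o(\ell\kappa)\ge\E\Phi_L(w)-o(\ell\kappa).
\end{equation}
Here $|w_j|\le k(b+1)$, and for $\theta=\theta_*/(1-2\eta)$ we eventually have
\[
\ln\E e^{\theta w_1}=k\theta\gamma\Big(-1+\frac{1-\eta+o(1)}{1-2\eta}\Big)\ge0 .
\]
Lemma \ref{lemq}b) gives
\[
\E\Phi_L(w)\ge\ell F(r')-L,\qquad r'\triangleq\frac{L+2k(b+1)}{(1-2\eta)m_*},
\]
and $r'$ converges to the left side of (\ref{rprime}). Together with (\ref{small})--(\ref{jensen}), this yields $F(r')\le\epsilon+o(\kappa)$, which contradicts (\ref{sens}).
\end{proof}

Combining Theorems \ref{thfull} and \ref{thpub} gives a relation in which the source no longer appears.

\begin{corollary}
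For every source with $V>0$, $\mP(\delta,\delta)\sim\mF(\delta,\delta)^2/(4\pi^2)$ as $\delta\to0$.
\end{corollary}

\begin{remark}(\textbf{Singular sources})
Let $V=0$, with $X$ and $Y$ dependent. The choice $\Omega_i=Y_i$ and $q(y)=e^{-\bar\sigma(y)}$ satisfies (\ref{segment}) with $w=0$ and $L_0=0$. For $N=n^2$, Lemma \ref{lemreg} gives $\leak\le1/n$ and $\dft\le(1+2\ln n)/n$. Hence, as $\epsilon,\delta>0$ tend to zero, memory $O(\ln(1/\min\{\epsilon,\delta\}))$ suffices in all three models.
\end{remark}

\section{Numerical results}
For the binary source mentioned in the introduction, $V=0.11\cdot0.89\cdot\ln^2(0.89/0.11)\approx0.428$. Table \ref{tab} evaluates the formulas of Theorems \ref{thfull} and \ref{thpub} at $\epsilon=\delta^2$. For comparison, it also lists the block length $k$ that solves $\frac{\ln k}{2k}=\delta$. All entries are leading terms only, and are not bounds at finite $\delta$.

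\begin{table}[ht]
\centering
\caption{Leading terms at $\epsilon=\delta^2$.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$\delta$ & Full data (nats) & Public data (nats) & Buffered block (records)\\
\hline
$10^{-3}$ & $92$ & $1.5\times10^3$ & $4.2\times10^3$\\
$10^{-4}$ & $291$ & $2.0\times10^4$ & $5.5\times10^4$\\
$10^{-6}$ & $2906$ & $3.0\times10^6$ & $7.9\times10^6$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
For non-singular finite i.i.d. sources, the memory needed to approach $H(Y|X)+\epsilon$ has been found with its exact leading constant. Under public data observation, the result covers all small positive $\epsilon$ and $\delta$. Under full data observation, it covers $\epsilon=o(\sqrt\delta)$ with $\ln(1/\epsilon)=o(1/\sqrt\delta)$, and it reaches $\epsilon=0$ when past private data can be consulted. Without that access, exact perfect privacy remains open: Theorem \ref{thlow} and block buffering place $\mF(0,\delta)$ between $(1-o(1))\pi\sqrt{2V/\delta}$ and $O(\delta^{-1}\ln(1/\delta))$.

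\appendices
\section{}\label{appq}
Let $z_0=0$, $z_i=\min\{L,(z_{i-1}+w_i)^+\}$ and $o_i=(z_{i-1}+w_i-L)^+$. We first show that $\Phi_L(w)=\sum_io_i$. We have $w_i\le z_i-z_{i-1}+o_i$, with equality when $z_i>0$. Thus $w(\mathcal I)-L\le\sum_{i\in\mathcal I}o_i$ for every interval. Conversely, consider each maximal run of indices with $z_i>0$ that contains a positive $o_i$. Equality holds on the interval from the start of this run to its last positive $o_i$, and these intervals cover all positive $o_i$.

Now define
\[
\varphi_L(z)\triangleq\frac{e^{\theta z}-1-\theta z}{\theta(e^{\theta L}-1)}.
\]
The denominator is positive, so $\varphi_L$ is non-negative and convex. It satisfies $\varphi_L(0)=\varphi_L'(0)=0$ and $\varphi_L'(L)=1$. Hence $\varphi_L(z_{i-1}+w_i)\ge\varphi_L(z_i)+o_i$. Under the assumption of a),
\[
\E\varphi_L(z_{i-1}+w_i)-\E\varphi_L(z_{i-1})\le\frac{\E w_i}{1-e^{\theta L}}.
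\]
Summing over $i$ proves a).

For b), let $\varphi(z)\triangleq\varphi_{L+2c}(z+c)$. On $[-c,L+c]$ we have $0\le\varphi'\le1$, so that $\varphi(z_{i-1}+w_i)\le\varphi(z_i)+o_i$ and $\varphi(z_n)-\varphi(0)\le L$. The assumption of b) gives
\[
\E\varphi(z_{i-1}+w_i)-\E\varphi(z_{i-1})\ge\frac{\E w_1}{1-e^{\theta(L+2c)}},
\]
and summing proves the claim.

\section{}\label{appbal}
Equation (\ref{balance}) is the logarithm of the identity
\[
p(y^i|x^i,u^i,m_i)=p(y^i|x^i)\cdot\frac{p(u^i|x^i,y^i)}{p(u^i|x^i)}\cdot\frac{p(m_i|x^i,y^i,u^i)}{p(m_i|x^i,u^i)}.
\]
For a), $e^{-Z_i}$ is a ratio of conditional pmfs with the true one in the denominator, so its mean is at most one. Also, $\E e^{Z_i}\le\E[1/p(M_i|X^i,U^i)]\le S$.

For b), the records after time $i$ are independent of $(X^i,Y^i,U^i)$. Therefore
\[
A_j-A_i=\ln\frac{p(U_{i+1}^j|X^j,Y^j,U^i)}{p(U_{i+1}^j|Y^j,U^i)},\qquad
\Lambda_j-\Lambda_i=\ln\frac{p(U_{i+1}^j|X^j,U^i)}{p(U_{i+1}^j|U^i)},
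\]
which gives the statements on $A$ and $\Lambda$. Next, let $\mathcal H\triangleq(X^j,U^j,M_i,M_j,Y_{i+1}^j)$. After time $i$, the mechanism has no direct access to $Y^i$. The conditional pmf of $Y^i$ given $\mathcal H$ is thus $p(\cdot|X^i,U^i,M_i)$, and
\[
\E\big[e^{-(B_j-B_i)}\big|\mathcal H\big]\le\sum_{y^i}p(y^i,Y_{i+1}^j|X^j,U^j,M_j)\le1 .
\]

For c), the runs are i.i.d., so the expected one-step increments of $C,\Lambda,A,B$ have period $n$. Over one period, $\E C_n=n\cdot\util$ and $\E\Lambda_n=n\cdot\leak$. Since the state is reset, $Z_n=0$, and (\ref{balance}) gives $\E[A_n+B_n]=n\cdot\dft$.

\section{}\label{appreg}
Call $\mathbf a=(r_0,\omega^n)$ a path, and let $\mathbf A=(R_0,\Omega^n)$ be the true one. Given the functions $f^n$, a path determines registers $r_1,\dots,r_n$. By construction, $X^n-\mathbf A-U^n$ is a Markov chain, and
\begin{equation}\label{ratio}
\frac{p(u^n|\mathbf a)}{Q(u^n)}=\lambda(\mathbf a,u^n)\triangleq\prod_{i=1}^n\frac{\mathds 1_{\{(r_{i-1},\omega_i)\in\mathcal A_i\}}}{q(\omega_i)} .
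\end{equation}
Put $D_0\triangleq D(p_{U^n}\|Q)$. Then $I(X^n;U^n)=D_X-D_0\le D_X$. By (\ref{ratio}), $I(\mathbf A;U^n)=-\sum_i\E\ln q(\Omega_i)-D_0$. Since $Y^n$ is a function of $\mathbf A$,
\[
I(Y^n;U^n)\ge I(\mathbf A;U^n)-H(\Omega^n|Y^n)-\ln N .
\]
These relations give (\ref{regdef}).

To prove (\ref{regleak}), fix $x^n$. Let $\mathbf A'=(R_0',\Omega'^n)$ be drawn from $p(\mathbf a|x^n)$ independently of $(\mathbf A,U^n)$. By (\ref{ratio}) and Jensen's inequality,
\begin{equation}\label{soft}
D(p_{U^n|X^n=x^n}\|Q)=\E\ln\E[\lambda(\mathbf A',U^n)|U^n]\le\E\ln\E[\lambda(\mathbf A',U^n)|\mathbf A].
\end{equation}
Condition on $\mathbf A=(r_0,\omega^n)$. Let $\mathcal C$ be the set of times $i$ at which the two paths present the same pair to $f_i$. It is determined by the paths and $f^n$. Averaging over the sets $\mathcal A_i$ turns $\lambda(\mathbf A',U^n)$ into $\prod_{i\in\mathcal C}1/q(\omega_i)$.

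Fix a set $\mathcal C_0\subset[n]$ whose maximal intervals are $\mathcal I_1,\dots,\mathcal I_k$. The event $\mathcal C=\mathcal C_0$ has two requirements. First, the labels must agree on each interval. By applying (\ref{segment}) to the intervals in turn, this has probability at most
\[
\prod_{l=1}^ke^{L_0+w(\mathcal I_l)}\prod_{i\in\mathcal C_0}q(\omega_i),
\]
where $w$ is evaluated along the true path. Second, the registers must agree just before each interval. For an interval starting at time $1$, this means $R_0'=r_0$. For an interval starting at $i+1>1$, it means that $f_i$ maps two distinct pairs to the same value. Given the labels, these events have joint probability at most $N^{-k}$, since $R_0',f_1,\dots,f_n$ are independent and uniform.

As $\sum_lw(\mathcal I_l)\le\Phi_L(w)+kL$, and $[n]$ has at most $n^2$ intervals, summing over $\mathcal C_0$ gives
\[
\E[\lambda(\mathbf A',U^n)|\mathbf A]\le e^{\Phi_L(w)}\big(1+e^{L+L_0}/N\big)^{n^2}.
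\]
Substituting in (\ref{soft}) and averaging over $x^n$ proves (\ref{regleak}).

\section{}\label{appfish}
Let $a\triangleq\pi/(1+8\eta)$. Set $\psi(z)=2a\tan(az)$ for $|z|\le\frac12+3\eta$, and extend it continuously by constants. Then $\psi$ is bounded and Lipschitz. Gaussian integration by parts gives
\[
\E\big(\Gamma-\tau\psi(\Upsilon+\Gamma)\big)^2=\tau(1-\tau d),\qquad d\triangleq\E\big[(2\psi'-\psi^2)(\Upsilon+\Gamma)\big].
\]
The Gaussian law maximizes entropy for a given second moment, so
\[
I(\Gamma;\Upsilon+\Gamma)\ge-\tfrac12\ln(1-\tau d)\ge\tau d/2 .
\]
The function $2\psi'-\psi^2$ equals $4a^2$ inside the interval, and $-\|\psi\|_\infty^2$ outside it. The claim follows with $c_\eta=2a^2+\|\psi\|_\infty^2/2$.

\section{}\label{appsin}
Condition on $Y=y$. Then $T\in[0,b]$, each atom of $T$ has mass at least $p_0$, and $\Var T\to\Var(\sigma(X,Y)|Y=y)$ as $L\to\infty$. Let $\psi(z)=\sin(\pi z/L)$ on $[0,L]$ and zero elsewhere, and put $F_s\triangleq\psi(s-T)^2$. With $\Ent F\triangleq\E[F\ln F]-\E F\ln\E F$, we have
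\begin{equation}\label{riemann}
I(T;\tilde Z+T|Y=y)=\frac2{nL}\sum_{s\in\mathbb G\cap[0,L+b]}\Ent F_s .
\end{equation}
Let $\psi_{\max}$ be the largest value of $\psi(s-T)$. Since $\psi$ is $(\pi/L)$-Lipschitz, $\Var F_s\le(2\pi b\,\psi_{\max}/L)^2$, while $\E F_s\ge p_0\psi_{\max}^2$. The inequality $\Ent F\le\Var F/\E F$ then shows that $L^2\Ent F_s$ is bounded uniformly in $s$ and $L$.

Fix $\eta>0$. Uniformly for $s\in[\eta L,(1-\eta)L]$, we have $F_s=\psi(s)^2-2\psi(s)\psi'(s)T+O(L^{-2})$, and $\psi(s)$ is bounded away from zero. A second-order expansion of $x\ln x$ gives
\[
\Ent F_s=\big(1+O(L^{-1})\big)\frac{\Var F_s}{2\E F_s}=\frac{2\pi^2}{L^2}\cos^2\Big(\frac{\pi s}L\Big)\Var T+O(L^{-3}).
\]
The remaining values of $s$ contribute $O(\eta+1/L)/L^2$ to (\ref{riemann}). Letting $L\to\infty$ and then $\eta\to0$, we obtain
\[
L^2I(T;\tilde Z+T|Y=y)\to4\pi^2\Var(\sigma(X,Y)|Y=y)\int_0^1\cos^2(\pi u)\,du .
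\]
The integral equals $\frac12$, and averaging over $y$ completes the proof.

\end{document}
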